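# Limits of black-box first stages and an iteration that attains them

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many machine learning fits does it take to build the partially linear optimal instrument of Chen, Chen and Lewis (2024)? We study a population model with a scalar treatment and homoskedastic errors. The instrument is available only through a learner that regresses one target at a time on it, with relative error at most $\epsilon>0$. Let $\rho<1$ bound the canonical correlations, other than those equal to one, between the covariates and functions of the instrument. As the number of covariates grows, no procedure with $T$ rounds and subexponentially many fits can guarantee more than a fraction $\tanh^2(2T\operatorname{arcosh}(1/\rho))$ of the efficient precision, even with random and nonlinear targets. One fit per round attains this bound as $\epsilon\to0$: fit the first-stage residual, add the fit to the instruments, and repeat. For fixed $\epsilon$, we also find the exact limit of the best guarantee as $T\to\infty$, which the same iteration attains.

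Keywords: Optimal instruments, partially linear regression, black-box learners, lower bounds

## 1. Introduction

Chen, Chen and Lewis (2024), henceforth CCL, justify two-stage least-squares (TSLS) with linear covariates by an assumption they call partial mean-independence. Under homoskedasticity, the optimal instrument is then the partially linear regression of the treatment $W$ on the instrument $Z$ and the $p$ covariates $X$. Off-the-shelf learners do not fit partially linear regressions. Following Robinson (1988), CCL therefore regress $W$ and each covariate separately on $Z$, and combine the $p+1$ fits.

With many covariates, however, this recipe is both costly and fragile. Each covariate may be nearly unpredictable from $Z$ while some index of the covariates is highly predictable. A regularized learner can then be accurate in all $p+1$ regressions and still miss what matters. One might hope to repair this by choosing better targets, or by fitting many more of them.

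This paper determines how far such repairs can go. We work in population, with a scalar treatment, homoskedastic errors, and a learner that may lose $\epsilon^2$ of $R^2$ on each target. Let $\rho$ bound the canonical correlations below one between $X$ and functions of $Z$. With many covariates and subexponentially many fits, the best worst-case efficiency depends on the number $T$ of sequential *rounds* of fitting. As $\epsilon\to0$, it is exactly
$$\tanh^2\big(2T\operatorname{arcosh}(1/\rho)\big),$$
and a single fit per round attains it. CCL's implementations use one round. At $\rho^2=0.9$, no such one-round procedure can guarantee more than about 33% efficiency, whereas five sequential fits guarantee 99% once $\epsilon$ is small, whatever the value of $p$. We also find the exact loss from learner error that further rounds cannot remove.

Some ingredients are classical. Our iteration is an orthogonal greedy algorithm (Barron, Cohen, Dahmen and DeVore, 2008). With an exact learner it is the conjugate gradient method (Hestenes and Stiefel, 1952). The displayed factor is then that method's Chebyshev bound, which is known to be sharp for it (Greenbaum, 1979). The first step of the iteration appears in Chen, Chen and Lewis (2021), who note that it is inefficient. Golub and Ye (1999) and Notay (2000) study inexact conjugate gradients. Our addition on this side is an error bound that keeps the sharp factor and is uniform in $T$ and $p$. It comes from a weighted sum of inequalities, in the spirit of Drori and Taylor (2020).

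Our main contribution is the converse. The closest lower bounds concern algorithms that query matrix–vector products (Nemirovsky, 1992; Braverman, Hazan, Simchowitz and Woodworth, 2020). Here those correspond to linear targets, and to at most about $p$ of them. We allow arbitrary nonlinear targets, exponentially many of them, and randomization, and we still obtain the exact constant. The proof borrows the device of a randomly rotated chain from optimization (Woodworth and Srebro, 2016; Diakonikolas and Guzmán, 2020), and near-orthogonality of Gaussian projections from statistical query bounds (Diakonikolas, Kane and Stewart, 2017). A separate literature bounds the estimation error of functionals given black-box nuisance estimates (Balakrishnan, Kennedy and Wasserman, 2023; Gu, 2026; Hu and Simchi-Levi, 2026). There, learner error causes bias. Here every function of $Z$ is a valid instrument, and learner error costs precision.

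Section 2 defines the model. Section 3 states the guarantees and the matching lower bounds. Section 4 gives numerical values and a finite-sample lower bound. All proofs are in Appendix A.

## 2. Black-box first stages

Let $(Y,W,X,Z)\sim P$ satisfy CCL's model
$$Y=\alpha_0+W\beta_0+X'\eta_0+U,\qquad \mathbb E[U\mid Z]=0,\quad \mathbb E[UX]=0. \tag{1}$$
Here $W$ is scalar, $X\in\mathbb R^p$ has nonsingular variance, and $(Y,W,X)$ has finite second moments. Except in Proposition 3.6, we assume that $\mathbb E[U^2\mid Z,X]=\sigma^2>0$ is constant. Write $\|\cdot\|$ for the $L^2(P)$ norm, $\mathbb L[\cdot\mid\cdot]$ for linear projection with an intercept, and $\tilde h=h-\mathbb L[h\mid X]$. We scale $W$ so that $\|\tilde W\|=1$.

TSLS with covariates $X$ and excluded instrument $g=g(Z)$ has asymptotic variance $\sigma^2/R^2(g)$, where
$$R^2(g)=\mathbb E[\tilde W\tilde g]^2/\|\tilde g\|^2$$
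is the first-stage partial $R^2$, taken to be zero if $\tilde g=0$. Its maximum $R_\star^2$ is attained by the nonlinear part of $\mathbb{PL}[W\mid Z;X]$, the projection of $W$ on functions of the form $g(Z)+X'\eta$. The variance $\sigma^2/R_\star^2$ is the semiparametric efficiency bound for $\beta_0$ (CCL, Theorem 3.1 and Lemma 3.4). We call $R^2(g)/R_\star^2$ the *efficiency* of $g$.

Let $\rho(P)^2$ be the largest eigenvalue of $\operatorname{Var}(X)^{-1}\operatorname{Var}(\mathbb E[X\mid Z])$ that is below one, or zero if there is none. Thus $\rho(P)^2$ is the best $R^2$ with which $Z$ predicts an index of the covariates, after removing indices that $Z$ determines exactly. For $\rho,r\in(0,1)$, let $\mathcal P(\rho,r)$ contain the distributions with $\rho(P)\le\rho$ and $R_\star\ge r$. Throughout,
$$\mu=1-\rho^2,\qquad a=\operatorname{arcosh}(1/\rho),\qquad\text{so that }\tanh a=\sqrt\mu .$$

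**Definition 2.1.** An *$\epsilon$-accurate learner* maps each square-integrable scalar target $h$ to a function $\hat h$ of $Z$, called its *fit*, such that
$$\|\hat h-\mathbb E[h\mid Z]\|\le\epsilon\operatorname{sd}(h).$$

**Definition 2.2.** A *procedure with $T$ rounds and $M$ fits* operates as follows. At the start of each round, it is told the joint law of $(Y,W,X,F)$, where $F$ collects all earlier fits. It then submits any square-integrable functions of $(Y,W,X,F)$ to the learner. It submits at most $M$ targets in total. Its choices are measurable and may depend on a random seed and on $(\alpha_0,\beta_0,\eta_0,\rho,r,\epsilon)$. Its efficiency is the largest efficiency of any function of its fits.

In population, both implementations in CCL's Section 3.4 are one-round procedures. The locally efficient one uses $p+1$ fits, and the fully efficient one uses $2p+2$. The substantive restriction in Definition 2.2 is that $Z$ is reached only through single-target regressions. Our lower bounds do not cover methods that build partial linearity into the learner, or that train on many targets jointly.

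### 2.1. Why fitting one covariate at a time can fail

Let $(\tilde W,X)\sim\mathcal N(0,I_{p+1})$ and $Z\sim\mathcal N(0,1)$ be jointly Gaussian, with
$$\operatorname{Cov}(Z,X_j)=\frac{\rho}{\sqrt p},\qquad \operatorname{Cov}(Z,\tilde W)=r\sqrt\mu,\qquad W=\tilde W-\frac{r\sqrt\mu}{\rho\sqrt p}\sum_jX_j .$$
Then $R_\star=r$, but $\mathbb E[W\mid Z]=0$ and $\|\mathbb E[X_j\mid Z]\|=\rho/\sqrt p$. If $p\ge\rho^2/\epsilon^2$, an $\epsilon$-accurate learner may return zero for all $p+1$ of Robinson's targets, and the resulting instrument is zero.

In this example, one fit of $\tilde W$ has efficiency at least $1-\epsilon^2/(r\mu)^2$. We show below that in general no choice of targets repairs a single round, unless there are exponentially many of them.

## 3. Efficiency, rounds, and accuracy

### 3.1. Attainable efficiency

*Residual iteration* repeats two steps for $t=0,\dots,T-1$:

1. Compute the first-stage residual $V_t=W-\mathbb L[W\mid X,g_1,\dots,g_t]$.
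2. Submit $V_t$ to the learner, and call the fit $g_{t+1}$.

It then runs TSLS with excluded instruments $g_1,\dots,g_T$. Their partial $R^2$ is $R_T^2=1-\|V_T\|^2$. The procedure does not use $\rho$, $r$ or $\epsilon$.

**Theorem 3.1.** *For every $p$, every $P\in\mathcal P(\rho,r)$, every $\epsilon$-accurate learner with $\epsilon\ge0$, and every $T\ge1$:*

1. $\displaystyle \frac{R_T^2}{R_\star^2}\ge\tanh^2(2Ta)\Big(1-\frac{5\epsilon}{R_\star\sqrt\mu}\Big).$
2. *If $\epsilon^2<\mu$, then* $\displaystyle R_T^2\ge\big(1-(\rho^2+\epsilon^2)^T\big)\frac{\mu R_\star^2-\epsilon^2}{\mu-\epsilon^2}.$
3. *If $\delta\in(0,1)$, $28\epsilon\le r\sqrt{\mu\delta}$, and $T\ge\lceil1/a\rceil\lceil\log_4(1/\delta)\rceil$, then $R_T^2/R_\star^2\ge1-\delta$.*

### 3.2. Lower bounds

The first lower bound matches part (1).

**Theorem 3.2.** *Let $\rho,r\in(0,1)$, $\epsilon\in(0,1]$ and $p>T\ge1$. For every procedure with $T$ rounds and $M$ fits, there are a Gaussian $P\in\mathcal P(\rho,r)$ with $p$ covariates and an $\epsilon$-accurate learner such that the efficiency is at most $\tanh^2(2Ta)$, except with probability at most*
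$$\frac{8M(T+1)}{\epsilon^2}\exp\Big(-\frac{(p-T)\epsilon^2}{16(T+1)^3}\Big)$$
*over the seed.*

The hard design is a chain of correlations,
$$W\ -\ Z_0\ -\ \gamma_1'X\ -\ Z_1\ -\ \gamma_2'X\ -\ \cdots\ -\ \gamma_T'X\ -\ Z_T, \tag{2}$$
in which only neighbors are correlated and the directions $\gamma_t$ are unknown. The optimal instrument loads on every $Z_t$. Fitting $W$ finds $Z_0$, and regressing that fit on $X$ reveals $\gamma_1$. Fitting $\gamma_1'X$ then finds $Z_1$, and so on. To skip a link, a procedure must guess a target that depends appreciably on an unknown direction. Lemma A.3 shows that each guess, however nonlinear, succeeds with exponentially small probability. The learner in the proof computes exact conditional expectations and drops their small components.

The bound survives if the raw instruments are added linearly to the final TSLS, as in CCL's Remark 3.3. To see this, record each $Z_j$ with $j\ge1$ as $\pm e^{Z_j}$, with independent fair signs. The fits are unchanged, and the recorded variables are uncorrelated with every square-integrable function of the original ones.

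The second lower bound matches part (2), and allows any number of rounds.

**Theorem 3.3.** *Let $\rho,r\in(0,1)$, $0<\epsilon_0<\epsilon\le1$ and $\epsilon_0^2\le\mu r^2$. For every $p$ and every procedure with $M$ fits, there are a Gaussian $P\in\mathcal P(\rho,r)$ with $p$ covariates and an $\epsilon$-accurate learner such that the efficiency is at most $(\mu-\epsilon_0^2/r^2)/(\mu-\epsilon_0^2)$, except with probability at most*
$$8M(\epsilon-\epsilon_0)^{-2}\exp\big(-p(\epsilon-\epsilon_0)^2/16\big).$$

To combine these results, consider $T$-round procedures, one for each $p$, with $\log M=o(p)$. Their *guarantee* is the infimum of expected efficiency over all $p$, all $P\in\mathcal P(\rho,r)$ and all $\epsilon$-accurate learners. Let $e_T(\epsilon)$ be the supremum of these guarantees.

**Corollary 3.4.** *For $\epsilon\in(0,1]$ and every $T\ge1$,*
$$\Big(1-\frac{5\epsilon}{r\sqrt\mu}\Big)\tanh^2(2Ta)\ \le\ e_T(\epsilon)\ \le\ \tanh^2(2Ta).$$
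*If $\epsilon^2\ge\mu r^2$, then $e_T(\epsilon)=0$ for every $T$. Otherwise,*
$$\lim_{T\to\infty}e_T(\epsilon)=\frac{\mu-\epsilon^2/r^2}{\mu-\epsilon^2}.$$
*Residual iteration attains both the limit as $\epsilon\to0$ and the limit as $T\to\infty$.*

The corollary gives a threshold for the use of machine learning to rescue a weak first stage. A positive efficiency can be guaranteed if and only if the learner's loss of $R^2$ is below $1-\rho^2$ times the partial $R^2$ on offer.

It also shows that guaranteeing efficiency $1-\delta$ requires
$$T\ge\frac{\log(1/\delta)}{4a}\qquad\text{and}\qquad \epsilon^2\le\frac{\delta\mu r^2}{1-r^2}.$$
When $\rho^2\ge1/2$ and $r^2,\delta\le1/2$, Theorem 3.1(3) meets both requirements at once, up to absolute constants. The number of rounds is then of order $\log(1/\delta)/\sqrt{1-\rho^2}$.

### 3.3. Trading rounds for fits

For fixed $T$, the lower bound allows $\log M$ to be of order $\epsilon^2p$. This order cannot be raised.

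**Proposition 3.5.** *For each integer $1\le k\le p$, there is a one-round procedure with at most $1+k\,5^{\lceil p/k\rceil}$ fits with the following property. For every $P\in\mathcal P(\rho,r)$ and every $\epsilon$-accurate learner, some linear combination $g$ of its fits has $R^2(g)\ge R_\star^2-9k\epsilon^2/\mu$. For $k=p$, it needs only $p+1$ fits.*

Taking $k$ to be a small multiple of $\epsilon^{-2}$ gives near-efficiency in one round, with $\log M=O(\epsilon^2p+\log(1/\epsilon))$. Taking $k=p$ shows that one fit per standardized covariate suffices when $p\epsilon^2\to0$. By Theorem 3.2, no one-round procedure with polynomially many fits can guarantee near-efficiency when $p\epsilon^2/\log p\to\infty$.

### 3.4. Implementation

In practice the regression coefficients in step 1 are estimated. Suppose that the submitted target is within $\epsilon'\|V_t\|$ of $V_t$ in $L^2(P)$. Then
$$\|g_{t+1}-\mathbb E[V_t\mid Z]\|\le(\epsilon+\epsilon'+\epsilon\epsilon')\|V_t\|.$$
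The proof of Theorem 3.1 uses the learner only through this inequality, so the theorem holds with the enlarged error.

The iteration also extends to heteroskedastic errors. As in Definition 2.2, we treat $U$ as available, where CCL use a preliminary estimate. Let $\tilde G_t=(\tilde g_1,\dots,\tilde g_t)'$, and define
$$h_t=\mathbb E[W\tilde G_t']\,\mathbb E[U^2\tilde G_t\tilde G_t']^{+}\,\tilde G_t,\qquad h_0=0,$$
where $+$ denotes the pseudoinverse. In step 1, let $V_t$ be the residual from the linear projection of $W-U^2h_t$ on $X$. Then $J_t=\mathbb E[U^2h_t^2]$ is the precision for $\beta_0$ of optimally weighted GMM with instruments $(1,X,g_1,\dots,g_t)$. The precision of CCL's fully efficient instrument is
$$J_\star=\sup_g\ \mathbb E[W\tilde g]^2/\mathbb E[U^2\tilde g^2].$$

**Proposition 3.6.** *Suppose that (1) holds, $\rho(P)\le\rho$, $J_\star>0$, and $\mathbb E[U^4\mid Z,X]$ is bounded. Suppose that $Y$ is scaled so that $1/\kappa\le\mathbb E[U^2\mid Z,X]\le1$. If $\|g_{t+1}-\mathbb E[V_t\mid Z]\|\le\bar\epsilon$ for all $t<T$, then*
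$$\frac{J_T}{J_\star}\ge\tanh^2\Big(2T\operatorname{artanh}\sqrt{\mu/\kappa}\Big)\Big(1-5\bar\epsilon\sqrt{\frac{\kappa}{\mu J_\star}}\Big).$$

## 4. Illustrations

### 4.1. Numerical values

Table 1 evaluates the bound. A few rounds suffice unless some index of the covariates is almost, but not exactly, a function of the instrument.

TABLE 1. Best guaranteed efficiency as $\epsilon\to0$

| | $T=1$ | $T=2$ | $T=3$ | $T=5$ | $T=10$ |
|---|---|---|---|---|---|
| $\rho^2=0.5$ | 0.889 | 0.997 | 1.000 | 1.000 | 1.000 |
| $\rho^2=0.9$ | 0.331 | 0.747 | 0.924 | 0.994 | 1.000 |
| $\rho^2=0.99$ | 0.039 | 0.145 | 0.290 | 0.582 | 0.930 |

*Notes.* Entries are $\tanh^2(2Ta)$, rounded. They are worst-case values over designs and learners. □

### 4.2. Finite samples

The obstruction also arises with actual samples and a familiar kind of learner. Suppose that a procedure sees $(Y_i,W_i,X_i)_{i=1}^N$ from an i.i.d. sample, submits arbitrary vectors $h\in\mathbb R^N$, and receives fitted values. A *screening learner* retains the coordinates $j$ of $Z$ for which $|\sum_ih_iZ_{ij}|>\epsilon\sqrt N|h|$, where $|\cdot|$ is the Euclidean norm. It then applies any rule to $h$ and the retained columns, and outputs a function of the retained coordinates.

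**Proposition 4.1.** *Let $\rho,r\in(0,1)$ and $p\ge2T$. For every screening learner and every such procedure with $T$ rounds and $M$ fits, there is a Gaussian $P\in\mathcal P(\rho,r)$ under which, with probability at least*
$$1-2MT\,e^{-\epsilon^2\min(N,p)/34}-e^{-(N+p)/2},$$
*every function of the fitted regression functions has efficiency at most $\tanh^2(2Ta)$.*

## 5. Conclusion

With many covariates and an imperfect single-target learner, the worst-case cost of the partially linear optimal instrument is measured in rounds. In our population model, subexponentially many parallel fits cannot replace a round, and refitting the first-stage residual is optimal as either the learner's error vanishes or the number of rounds grows. We have not determined $e_T(\epsilon)$ exactly when $T$ and $\epsilon$ are both fixed and $\epsilon^2<\mu r^2$.

## Appendix A. Proofs

Let $\mathcal G$ be the square-integrable functions of $Z$, let $\mathcal X$ be the affine functions of $X$, and let $\Pi=\mathbb E[\cdot\mid Z]$. Put
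$$\mathcal H=\{\tilde g:g\in\mathcal G\}=(\mathcal G+\mathcal X)\cap\mathcal X^\perp.$$
This space is closed because $\mathcal X$ is finite-dimensional.

**Lemma A.1.** *If $\rho(P)\le\rho$, then every $h\in\mathcal H$ equals $\tilde g$ for some mean-zero $g\in\mathcal G$ with $\mu\|g\|^2\le\|h\|^2$. Moreover, $\|\Pi h\|^2\ge\mu\|h\|^2$.*

*Proof.* Subtracting an element of $\mathcal G\cap\mathcal X$ does not change $\tilde g$, so take $g\perp\mathcal G\cap\mathcal X$. Then $x=\mathbb L[g\mid X]$ is also orthogonal to $\mathcal G\cap\mathcal X$. That intersection is spanned by the constant and the indices with eigenvalue one, so $\|\Pi x\|\le\rho\|x\|$. Hence $\|x\|^2=\langle g,\Pi x\rangle\le\rho\|g\|\|x\|$, and
$$\|h\|^2=\|g\|^2-\|x\|^2\ge\mu\|g\|^2.$$
Finally, $\|h\|^2=\langle\Pi h,g\rangle\le\|\Pi h\|\|h\|/\sqrt\mu$. □

**Lemma A.2.** *Let $\mu=\tanh^2a$ with $a>0$. Let $\Lambda$ be a linear map between Hilbert spaces such that $\mu\|h\|^2\le\|\Lambda h\|^2\le\|h\|^2$. Suppose that $w_0,\dots,w_T$ and $g_1,\dots,g_T$ satisfy*
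$$\langle w_j,w_t\rangle=d_t\ \ (j\le t),\qquad \Lambda w_t\perp g_1,\dots,g_t,\qquad \|g_{t+1}-\Lambda w_t\|\le\epsilon\ \ (t<T).$$
*Then*
$$d_T\le\frac{d_0}{\cosh^2(2Ta)}+5\epsilon\sqrt{d_0/\mu}\,\tanh^2(2Ta). \tag{3}$$

*Proof.* By Cauchy–Schwarz, $d_t\le d_0$. Put $s_t=\Lambda w_t$ and $\ell=\sinh(2Ta)$. Define
$$c_0=1,\qquad c_t=2\cosh(2ta)\ \ (0<t<T),\qquad c_T=\cosh(2Ta),$$
and let $v_\pm=\sum_t(\pm1)^tc_tw_t$. Write $C_t=\sum_{j\le t}c_j$ and $S_t=\sum_{j\le t}(-1)^{t-j}c_j$, with $C_{-1}=S_{-1}=0$. The addition formulas give, by induction,
$$C_t=\frac{\sinh((2t+1)a)}{\sinh a},\quad S_t=\frac{\cosh((2t+1)a)}{\cosh a}\quad(0\le t<T),\qquad C_T=\frac{\ell}{\sqrt\mu},\quad S_T=\ell\sqrt\mu .$$
Thus $\mu C_t^2-S_t^2$ equals $-(1-\mu)$ for $0\le t<T$, and equals $(1-\mu)\ell^2$ for $t=T$. The assumed inner products give
$$\|v_+\|^2=\sum_td_t(C_t^2-C_{t-1}^2),\qquad \|v_-\|^2=\sum_td_t(S_t^2-S_{t-1}^2).$$
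The terms with $0<t<T$ therefore cancel in
$$E:=\mu\|v_+\|^2-\|v_-\|^2=(1-\mu)\big(\cosh^2(2Ta)\,d_T-d_0\big). \tag{4}$$

We bound $E$ in two ways. First, for $j<t$ we have $\langle s_j,s_t\rangle=\langle s_j-g_{j+1},s_t\rangle\le\epsilon\sqrt{d_0}$. Hence
$$E\le\|\Lambda v_+\|^2-\|\Lambda v_-\|^2=4\sum_{\substack{j<t\\ t-j\text{ odd}}}c_jc_t\langle s_j,s_t\rangle\le(C_T^2-S_T^2)\,\epsilon\sqrt{d_0}=\frac{1-\mu^2}{\mu}\,\ell^2\epsilon\sqrt{d_0}.$$

Second, for $t<T$ let $\bar s_t$ be the projection of $s_t$ on the span of $g_1,\dots,g_{t+1}$, and let $\bar s_T=s_T$. Then $\|\bar s_t-s_t\|\le\epsilon$ and $\bar s_t\perp g_1,\dots,g_t$. The $\bar s_t$ are therefore mutually orthogonal, and $\|\sum_t(\pm1)^tc_t\bar s_t\|$ does not depend on the sign. It follows that
$$\sqrt\mu\|v_+\|-\|v_-\|\le\|\Lambda v_+\|-\|\Lambda v_-\|\le2\epsilon C_T .$$
Using $x^2-y^2\le2x(x-y)$ and $\|v_+\|\le C_T\sqrt{d_0}$, we get $E\le4\ell^2\epsilon\sqrt{d_0/\mu}$.

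Together, the two bounds give
$$\frac{E}{1-\mu}\le\min\Big\{\frac{1+\mu}{\sqrt\mu},\frac4{1-\mu}\Big\}\,\ell^2\epsilon\sqrt{d_0/\mu}.$$
The first entry of the minimum is at most 5 if $\mu\ge1/5$, and the second is at most 5 otherwise. Substituting in (4) proves (3). □

**Proof of Theorem 3.1.** Let $V_\star=W-\mathbb{PL}[W\mid Z;X]$, which is orthogonal to $\mathcal G+\mathcal X$. The vector $w_t=V_t-V_\star$ is the residual from projecting $\mathbb{PL}[W\mid Z;X]$ on the span of $\mathcal X,g_1,\dots,g_t$. These spans are nested. Hence $w_t\in\mathcal H$, and
$$\langle w_j,w_t\rangle=d_t:=R_\star^2-R_t^2\qquad(j\le t).$$
Also, $\Pi w_t=\Pi V_t$ is orthogonal to $g_1,\dots,g_t$, and $\|g_{t+1}-\Pi w_t\|\le\epsilon\|V_t\|\le\epsilon$. By Lemma A.1, Lemma A.2 applies with $\Lambda=\Pi$ on $\mathcal H$. Since $d_0=R_\star^2$, inequality (3) is part (1).

For part (2), least squares gives $\|V_{t+1}\|\le\|V_t-g_{t+1}\|$. Thus
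$$R_{t+1}^2-R_t^2\ge\|\Pi V_t\|^2-\|\Pi V_t-g_{t+1}\|^2\ge\mu(R_\star^2-R_t^2)-\epsilon^2(1-R_t^2).$$
This says that $R_{t+1}^2\ge(\rho^2+\epsilon^2)R_t^2+\mu R_\star^2-\epsilon^2$. Iterating from $R_0=0$ proves the claim.

For part (3), let $n=\lceil1/a\rceil$, so that $\cosh^2(2na)\ge\cosh^22>14$. Apply Lemma A.2 to $w_k,\dots,w_{k+n}$ and $g_{k+1},\dots,g_{k+n}$. If $d_k\ge\delta R_\star^2$, then $\epsilon/\sqrt\mu\le\sqrt{d_k}/28$, so
$$d_{k+n}\le d_k/14+5d_k/28=d_k/4.$$
Since $d_t$ is nonincreasing, $\lceil\log_4(1/\delta)\rceil$ such blocks bring it to $\delta R_\star^2$ or below. □

The lower bounds use two standard facts.

**(G)** Conditioning on a linear function of a Gaussian vector preserves Hermite degree. Moreover, let $S_1,S_2$ be jointly Gaussian with largest canonical correlation $c$. If $f_1(S_1)$ and $f_2(S_2)$ have no Hermite components of degree below $k$, then $|\langle f_1,f_2\rangle|\le c^k\|f_1\|\|f_2\|$. See Janson (1997, Chapters 4 and 10).

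**(S)** If $\gamma$ is uniform on the unit sphere of $\mathbb R^d$ and $|v|=1$, then
$$\mathbb E(\gamma'v)^{2j}=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le\frac{(2j-1)!!}{d^j}.$$
Hence $\mathbb Ee^{\lambda\gamma'v}\le e^{\lambda^2/(2d)}$ and $\mathbb Ee^{d(\gamma'v)^2/4}\le\sqrt2$. Let $\zeta$ be any weighted sum of such squares, possibly dependent, with fixed nonnegative weights that total at most one. By the inequalities of Jensen and Markov, $\Pr(\zeta>x)\le\sqrt2e^{-dx/4}$.

**Lemma A.3.** *Let $G\sim\mathcal N(0,I_d)$ be independent of $A$, and let $\|h(A,G)\|\le1$. For a $d\times m$ matrix $O$ with orthonormal columns, put*
$$D_Oh=\mathbb E[h\mid A,O'G]-\mathbb E[h\mid A].$$
*If $O$ is drawn uniformly and $\delta\in(0,1]$, then*
$$\Pr{}_O(\|D_Oh\|>\delta)\le8\delta^{-2}\exp\big(-d\delta^2/(16m^2)\big).$$

*Proof.* Expand $h$ in Hermite polynomials of $G$, with coefficients that depend on $A$. Let $h_1=b(A)'G$ be the part of degree one, and let $h_2$ collect all higher degrees. By (G),
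$$\|D_Oh\|^2=\|D_Oh_1\|^2+\|D_Oh_2\|^2.$$

We have $\|D_Oh_1\|^2=\operatorname{tr}(O'\Sigma O)$, where $\Sigma=\mathbb E[bb']$ has trace at most one. Diagonalizing $\Sigma$ and applying (S) to $\operatorname{tr}(O'\Sigma O)/m$ gives
$$\Pr(\|D_Oh_1\|^2>\delta^2/2)\le\sqrt2e^{-d\delta^2/(8m)}.$$

Call $O$ *bad* if $\|D_Oh_2\|^2>\delta^2/2$. Suppose that $O_1,\dots,O_k$ are bad, and that $\|O_i'O_j\|_{\rm op}^2\le\delta^2/4$ for $i\ne j$. Let $f_i=D_{O_i}h_2/\|D_{O_i}h_2\|$, so that $\langle h,f_i\rangle>\delta/\sqrt2$. Applying (G) conditionally on $A$, and then Cauchy–Schwarz, gives $|\langle f_i,f_j\rangle|\le\delta^2/4$ for $i\neq j$. Therefore
$$k^2\delta^2/2<\Big\|\sum_if_i\Big\|^2\le k+k^2\delta^2/4,$$
and so $k<4/\delta^2$.

Fix a maximal family of this kind. Every bad $O$ satisfies $\|O_i'O\|_F^2>\delta^2/4$ for some $i$. For each $i$, applying (S) to $\|O_i'O\|_F^2/m^2$ bounds the probability of this event by $\sqrt2e^{-d\delta^2/(16m^2)}$. A union bound and $\sqrt2(1+4\delta^{-2})\le8\delta^{-2}$ complete the proof. □

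**Proof of Theorem 3.2.**

*Step 1: The design.* Let $\gamma_1,\dots,\gamma_T\in\mathbb R^p$ be orthonormal, and set $\gamma_0=\gamma_{T+1}=0$. Let $k_0=k_T=1$, and let $k_j=2$ for $0<j<T$. Take $(W,X)\sim\mathcal N(0,I_{p+1})$ and $Z=(Z_0,\dots,Z_T)\sim\mathcal N(0,I_{T+1})$ jointly Gaussian, with
$$\operatorname{Cov}(X,Z_j)=\frac{\rho(\gamma_j+\gamma_{j+1})}{\sqrt{2k_j}},\qquad \operatorname{Cov}(W,Z_j)=\pi\,\mathbb 1(j=0),\qquad \pi^2=r^2\sqrt\mu\tanh(2Ta).$$

For $g=\sum_jy_j\sqrt{k_j}Z_j$, these covariances give $\mathbb E[Wg]=\pi y_0$ and
$$\|g\|^2=\sum_{j=1}^T(y_{j-1}^2+y_j^2),\qquad \|\mathbb L[g\mid X]\|^2=\frac{\rho^2}2\sum_{j=1}^T(y_{j-1}+y_j)^2\le\rho^2\|g\|^2 .$$
Since $\cosh2a=2/\rho^2-1$, the difference is
$$\|\tilde g\|^2=Q(y):=\frac{\rho^2}2\sum_{j=1}^T\big[(y_{j-1}^2+y_j^2)\cosh2a-2y_{j-1}y_j\big].$$

Minimize the positive definite form $Q$ subject to $y_0=1$. The first-order conditions are $y_{j-1}+y_{j+1}=2y_j\cosh2a$ for $0<j<T$, and $y_{T-1}=y_T\cosh2a$. The solution is
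$$y_j=\cosh(2(T-j)a)/\cosh(2Ta).$$
If we also impose $y_T=0$, the last condition drops out and the solution is
$$y_j=\sinh(2(T-j)a)/\sinh(2Ta).$$
In both cases the minimum is $\frac{\rho^2}2(\cosh2a-y_1)$. Because $\frac{\rho^2}2\sinh2a=\sqrt\mu$, the two minima are, respectively,
$$\sqrt\mu\tanh(2Ta)\qquad\text{and}\qquad\sqrt\mu\coth(2Ta). \tag{5}$$
In particular, the Schur complement of the $(W,X)$ block satisfies $Q(y)-\pi^2y_0^2\ge(1-r^2)Q(y)$. The proposed covariance matrix is therefore positive definite. Since $\mathbb E[X\mid Z]$ is linear, the bound on $\|\mathbb L[g\mid X]\|$ gives $\rho(P)\le\rho$.

Nonlinear functions of a subvector of $Z$ do no better than linear ones. The conditional mean of $(W,X)$ given the subvector is linear. So the nonlinear remainder of such a function is orthogonal to $W$, to $X$ and to the subvector, and it only increases $\|\tilde g\|$. By (5),
$$R_\star^2=r^2,\qquad \sup_gR^2\big(g(Z_0,\dots,Z_{T-1})\big)=r^2\tanh^2(2Ta). \tag{6}$$

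Finally, let $Y=U=W-\mathbb E[W\mid Z,X]+\nu$, where $\nu$ is an independent standard normal. Then $U$ is independent of $(Z,X)$, with $\operatorname{Var}(U)=2-r^2$ and $\operatorname{Cov}(U,W)=1-r^2$. This defines $P_\gamma\in\mathcal P(\rho,r)$, with all coefficients in (1) equal to zero. The law of $(Y,W,X,Z_0,\dots,Z_{t-1})$ depends on $\gamma$ only through $\gamma_1,\dots,\gamma_t$.

*Step 2: The learner.* Let
$$\Delta_jh=\mathbb E[h\mid Z_0,\dots,Z_j]-\mathbb E[h\mid Z_0,\dots,Z_{j-1}],\qquad \delta=\epsilon/\sqrt{T+1}.$$
The learner returns
$$\hat h=\mathbb Eh+\sum_{j=0}^T\Delta_jh\cdot\mathbb 1\big(\|\Delta_jh\|>\delta\operatorname{sd}(h)\big). \tag{7}$$
The $\Delta_j$ are mutually orthogonal projections, so this learner is $\epsilon$-accurate.

*Step 3: A censored run.* Draw $\gamma$ uniformly, independently of the seed. Consider the run in which the sum in (7) is restricted to $j<t$ during round $t$. We claim that its round-$t$ targets are functions of $(Y,W,X,Z_0,\dots,Z_{t-2})$, and that these functions are determined by the seed and $\gamma_1,\dots,\gamma_{t-1}$.

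This holds for $t=1$. If it holds through round $t$, then the censored fits are functions of $Z_0,\dots,Z_{t-1}$. These fits, their thresholding decisions, and their joint law with $(Y,W,X)$ are all computed from the law of $(Y,W,X,Z_0,\dots,Z_{t-1})$. That law depends only on $\gamma_1,\dots,\gamma_t$, which proves the claim for round $t+1$.

*Step 4: Censoring rarely matters.* Condition on the seed and $\gamma_1,\dots,\gamma_{t-1}$, and let $h$ be a round-$t$ target in the censored run. Put
$$A=(Y,W,Z_0,\dots,Z_{t-2},\gamma_1'X,\dots,\gamma_{t-1}'X).$$
Let $G$ be the component of $X$ orthogonal to $\gamma_1,\dots,\gamma_{t-1}$. It is standard normal in dimension $p-t+1$ and independent of $A$, and $h$ is a fixed function of $(A,G)$. The frame $O=(\gamma_t,\dots,\gamma_T)$ is uniform in the same subspace.

Under $P_\gamma$, the component of $G$ orthogonal to $O$ is independent of $(A,O'G,Z)$. Hence
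$$\Pi h=\Pi\,\mathbb E[h\mid A]+\Pi D_Oh.$$
Also, $(Z_t,\dots,Z_T)$ is independent of $(A,Z_0,\dots,Z_{t-1})$, so $\Delta_j\mathbb E[h\mid A]=0$ for $j\ge t$. Thus
$$\|\Delta_jh\|\le\|D_Oh\|\qquad\text{for all }j\ge t.$$
The censored and actual fits of $h$ therefore agree unless $\|D_Oh\|>\delta\operatorname{sd}(h)$. Lemma A.3, applied to the standardized target, bounds the conditional probability of this event by
$$\frac{8(T+1)}{\epsilon^2}\exp\Big(-\frac{(p-T)\epsilon^2}{16(T+1)^3}\Big).$$

Summing over the at most $M$ targets, the two runs coincide except with the probability stated in the theorem, averaged over $\gamma$. The same bound must then hold for some fixed $\gamma$. When the runs coincide, every fit is a function of $Z_0,\dots,Z_{T-1}$, and (6) applies. □

**Proof of Theorem 3.3.** Let $Y=U$, $Z_0$, $W^\circ$, $\nu$ and the coordinates of $X$ be independent standard normals. For a unit vector $\gamma$, set
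$$W=bZ_0+\sqrt{1-b^2}\,W^\circ,\qquad Z_1=\epsilon_0W^\circ+\rho\gamma'X+\sqrt{\mu-\epsilon_0^2}\,\nu,\qquad b^2=\frac{\mu r^2-\epsilon_0^2}{\mu-\epsilon_0^2}.$$
With $Z=(Z_0,Z_1)$, we have $\rho(P)=\rho$. The residuals $\tilde Z_0$ and $\tilde Z_1$ are orthogonal, with variances $1$ and $\mu$. As in Step 1 above, linear instruments are optimal, so
$$R_\star^2=b^2+(1-b^2)\epsilon_0^2/\mu=r^2.$$
Functions of $Z_0$ alone have efficiency at most $b^2/r^2$, which is the stated bound.

The learner returns $\mathbb E[h\mid Z_0]$ if $\|\Delta_1h\|\le\epsilon\operatorname{sd}(h)$, and returns $\mathbb E[h\mid Z]$ otherwise. It is $\epsilon$-accurate. In the censored run it always returns $\mathbb E[h\mid Z_0]$. The targets of that run are functions of $X$ and $A=(Y,W^\circ,Z_0)$, and they do not depend on $\gamma$.

For such a target, $\Delta_1h=\Delta_1\mathbb E[h\mid A]+\Delta_1D_\gamma h$. Given $Z_0$, the canonical correlation between $(Y,W^\circ)$ and $Z_1$ is $\epsilon_0$. By (G) with $k=1$,
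$$\|\Delta_1h\|\le\epsilon_0\operatorname{sd}(h)+\|D_\gamma h\|.$$
Draw $\gamma$ uniformly, and apply Lemma A.3 with $d=p$, $m=1$ and $\delta=\epsilon-\epsilon_0$. A union bound shows that the two runs coincide except with the stated probability. As before, this holds for some fixed $\gamma$. □

**Proof of Corollary 3.4.** Residual iteration uses $T$ fits. After division by $R_\star^2$ where needed, the bounds in Theorem 3.1(1) and (2) are nondecreasing in $R_\star$. Evaluating them at $R_\star=r$ gives the lower bounds on $e_T(\epsilon)$.

For the upper bounds, let $p\to\infty$ in Theorems 3.2 and 3.3. The exceptional probabilities vanish because $\log M=o(p)$, and efficiency never exceeds one. In Theorem 3.3, finally let $\epsilon_0\uparrow\min(\epsilon,r\sqrt\mu)$. □

**Proof of Proposition 3.5.** Standardize $X$ to have mean zero and identity variance. Split its coordinates into $k$ blocks of size at most $\lceil p/k\rceil$. The unit sphere of each block has a $1/2$-net with at most $5^{\lceil p/k\rceil}$ points. Submit $\tilde W$, and submit $v'X$ for every net point $v$.

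By repeated approximation, each vector $x$ supported on a block is a combination of net points whose absolute coefficients sum to at most $2|x|$. By Cauchy–Schwarz across blocks, each $\eta\in\mathbb R^p$ is such a combination with sum at most $2\sqrt k|\eta|$. When $k=p$, the coordinate vectors alone have this property.

By Lemma A.1, the projection of $\tilde W$ on $\mathcal H$ is $\tilde g_\star$ for a mean-zero $g_\star\in\mathcal G$ with $\|g_\star\|\le\mu^{-1/2}$. Write $\mathbb L[g_\star\mid X]=\eta'X$, so that $|\eta|\le\mu^{-1/2}$. Since $\Pi\tilde W=\Pi\tilde g_\star$, we have
$$g_\star=\Pi\tilde W+\Pi(\eta'X).$$
Expand $\eta$ in net points, and replace each conditional expectation by its fit. This gives a combination $g$ of the fits with
$$\|g-g_\star\|\le\epsilon\big(1+2\sqrt{k/\mu}\big)\le3\epsilon\sqrt{k/\mu}.$$
The gap $R_\star^2-R^2(g)$ is the squared distance from $\tilde g_\star$ to the span of $\tilde g$, so it is at most $\|g-g_\star\|^2$. □

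**Proof of Proposition 3.6.** Let $\omega=\mathbb E[U^2\mid Z,X]$. Give $\mathcal H$ the equivalent inner product $\langle h,f\rangle_\omega=\mathbb E[\omega hf]$. Let $w\in\mathcal H$ represent the functional $h\mapsto\mathbb E[Wh]$, so that $\|w\|_\omega^2=J_\star$. Then $h_t$ is the $\omega$-projection of $w$ on the span of $\tilde g_1,\dots,\tilde g_t$. Hence $w_t=w-h_t$ satisfies $\langle w_j,w_t\rangle_\omega=J_\star-J_t$ for $j\le t$.

Define $\Lambda h=\Pi(\omega h-\mathbb L[\omega h\mid X])$. Then $\langle\Lambda h,g\rangle=\langle h,\tilde g\rangle_\omega$ for $g\in\mathcal G$, and $\|\Lambda h\|\le\|\omega h\|\le\|h\|_\omega$. Taking the $g$ of Lemma A.1 gives
$$\|h\|_\omega^2=\langle\Lambda h,g\rangle\le\|\Lambda h\|\sqrt{\kappa/\mu}\,\|h\|_\omega .$$
For every $g\in\mathcal G$, we also have
$$\langle V_t,g\rangle=\mathbb E[(W-U^2h_t)\tilde g]=\langle w_t,\tilde g\rangle_\omega.$$
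So $\Pi V_t=\Lambda w_t$, and this vector is orthogonal to $g_1,\dots,g_t$. Lemma A.2, with $\mu/\kappa$ in place of $\mu$, gives the result. □

**Proof of Proposition 4.1.** Use the design $P_\gamma$ from the proof of Theorem 3.2, with $\gamma$ uniform. Include any randomness of the learner in the seed. In the censored run, the learner may retain only coordinates $j<t$ during round $t$.

Let $\mathcal F_t$ be generated by the seed, $\gamma_1,\dots,\gamma_{t-1}$, and the sample of $(Y,W,X,Z_0,\dots,Z_{t-2})$. The censored round-$t$ targets are $\mathcal F_t$-measurable. The law of that sample does not involve $\gamma_t,\dots,\gamma_T$. Given $\mathcal F_t$, these directions therefore remain uniform in a subspace of dimension $p-t+1\ge p/2$.

For $j\ge t$, write $Z_{ij}=X_i'v_j+\nu_{ij}$ with $v_j=\operatorname{Cov}(X,Z_j)$. Given $\mathcal F_t$, the vector $v_j$ is uniform on the sphere of radius $\rho/\sqrt2$ in that subspace. Under $P_\gamma$, the residual $\nu_{ij}$ is uncorrelated with $(Y_i,W_i,X_i,Z_{i0},\dots,Z_{i,t-2})$. So, across $i$, the $\nu_{ij}$ are i.i.d. $\mathcal N(0,1-\rho^2/2)$ and independent of $(\mathcal F_t,\gamma)$.

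Let $\mathbf X$ be the $N\times p$ covariate matrix. A standard Gaussian matrix satisfies $\Pr(\|\mathbf X\|_{\rm op}>\sqrt N+\sqrt p+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus $\|\mathbf X\|_{\rm op}^2\le8(N+p)$, except with probability at most $e^{-(N+p)/2}$. On this $\mathcal F_t$-measurable event, (S) shows that $\sum_ih_iZ_{ij}$ is conditionally sub-Gaussian with variance proxy at most
$$\frac{|\mathbf X'h|^2}{p}+|h|^2\le\Big(9+\frac{8N}p\Big)|h|^2\le\frac{17N|h|^2}{\min(N,p)}.$$
Coordinate $j$ therefore passes the screen with conditional probability at most $2e^{-\epsilon^2\min(N,p)/34}$.

A union bound over $M$ targets and at most $T$ coordinates shows that the actual and censored runs coincide with the stated probability, for some fixed $\gamma$. On that event, (6) applies. □
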